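# Minimax-Optimal Interpolation by Hybrid Coordinate Descent on Highly Overparameterized Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid coordinate descent (hybridCD) samples one variable from each block of a partition and updates the best of them. It was designed as a compromise between randomized and greedy coordinate descent (RCD and GCD). We show that it can find a much better classifier than either. First, for logistic regression on any separable data and with a common step size, hybridCD maximizes the margin in an explicit norm. Second, we consider features that form $K$ Gaussian clusters of size $b$ with correlation $\rho\in(0,1)$, and $n$ noisy labels that depend on $s$ clusters. Suppose that $n\gtrsim s\log K$, and that $b$ and $K^{(1-\rho)/(1+\rho)}$ exceed $n^3$ by a polylogarithmic factor. Then unregularized hybridCD with $K$ equal blocks fits every label and still attains error $O(s\log K/n)$. For logistic labels and $s\ge2$, this is the minimax rate. On the same data, the limit of RCD is almost uncorrelated with the signal, and that of GCD has error $\Omega(1/\log(Kb))$. The blocks need not match the clusters: any equal-size partition fixed in advance works, and so does uniform feature subsampling.

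## 1 INTRODUCTION

RCD has cheap iterations, while GCD makes more progress per iteration. Fang et al. (2021) combined the two in hybridCD, aiming at a method that is better than both when the features have a group structure. Their theory for this case concerns linear models, such as logistic regression, whose $d\gg n$ columns come from a Gaussian mixture. It bounds the decrease of the training loss, with a rate between those of RCD and GCD.

When $d\gg n$, however, all three methods drive the training loss to zero, and they do so with different classifiers. We determine which classifier hybridCD finds and how well it predicts. In this respect the hybrid rule can beat both of its parents, and can be optimal among all estimators.

Our first result (Theorem 6.3) holds for all separable data. If $I$ is the random set of candidates, hybridCD maximizes the margin in the norm dual to $(\mathbb E\max_{j\in I}g_j^2)^{1/2}$. Fang et al. interpret the method through a group norm, which results from exchanging this maximum and expectation.

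Our main results (Theorems 6.6 and 7.1) concern Gaussian clusters with Gaussian centers and noisy labels. Under the size conditions in the abstract, they give the following table. The error is one minus the correlation between the learned score and the true score.

| Classifier | Error |
|---|---|
| Limit of RCD | $1-O(\sqrt{n/K})$ or more |
| Limit of GCD | $\Omega(1/\log d)$ |
| Maximum margin in the group norm | $\Omega(1/\log d)$ |
| **Limit of hybridCD** | $O(s\log K/n)$ |
| Any estimator, worst case (logistic labels, $s\ge 2$) | $\Omega(s\log K/n)$ |

HybridCD uses no penalty and no early stopping, and it is told neither $s$ nor the noise level. To our knowledge, no such guarantee was known for a coordinate descent or boosting method run to interpolation. The third row shows that grouping alone does not explain it.

## 2 RELATED WORK

### 2.1 SELECTION RULES

Rates for RCD and GCD are due to Nesterov (2012) and Nutini et al. (2015). Stich et al. (2017) and Karimireddy et al. (2019) study cheaper greedy rules. Lu and Mazumder (2020) analyze random-then-greedy selection in boosting. They already express its expected progress through structured norms, which are close relatives of ours. These works bound the training loss.

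### 2.2 IMPLICIT BIAS

On separable data, gradient descent maximizes the $\ell_2$ margin (Soudry et al., 2018), and GCD with small steps maximizes the $\ell_1$ margin (Telgarsky, 2013). Gunasekar et al. (2018) treat steepest descent in a general norm. The proof of Theorem 6.3 adapts this line of argument to random steps, using the smoothed margin of Ji and Telgarsky (2021).

### 2.3 INTERPOLATION OF NOISY LABELS

For sparse signals and isotropic Gaussian features, the maximum $\ell_1$ margin classifier has only a logarithmic rate under label noise (Stojanovic et al., 2024). Chatterji and Long (2022) show that sparsity itself is the obstacle in regression, and our lower bound for GCD follows their idea.

The closest positive result is by Donhauser et al. (2022). They obtain nearly optimal rates for maximum $\ell_p$ margin classifiers with a suitable $p\in(1,2)$, for a 1-sparse signal and isotropic features. Our design is different. We allow every $s$-sparse signal and lose no logarithmic factor in the rate.

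Muthukumar et al. (2020) construct good interpolators in two stages, starting from a regularized estimator. Shamir (2022) shows that many irrelevant features turn $\ell_2$ margin maximization into minimization of a squared hinge loss. That loss also appears in our proof. Wyner et al. (2017) argue that averaging explains the success of interpolating ensembles, and Mentch and Zhou (2020) argue that feature subsampling acts as regularization. Our results establish such effects for linear boosting in one model.

## 3 PRELIMINARIES

Let $A\in\mathbb R^{n\times d}$ have columns $A_j$, and let $y\in\{\pm1\}^n$. We minimize

$$f(x)=\sum_{i=1}^n\ell\big(y_i(Ax)_i\big),\qquad \ell(u)=\log(1+e^{-u}).$$

This function is coordinate-wise smooth with constant $L_{\max}=\max_j\|A_j\|_2^2/4$. The data are *separable* if $y\circ Ax>0$ for some $x$, where $\circ$ is the entrywise product.

For the statistical results, the rows of $A$ and their labels are independent copies of a pair $(a,y)$ with the following law.

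**Assumption 3.1.** The $d=Kb$ variables form clusters $B_1^*,\dots,B_K^*$ of size $b$. For a fixed $\rho\in(0,1)$,

$$a_j=\sqrt\rho\,z_c+\sqrt{1-\rho}\,\xi_j\qquad (j\in B_c^*),$$

where $(z,\xi)\sim\mathcal N(0,\mathrm{Id}_{K+d})$.

Thus the columns in cluster $c$ are drawn from $\mathcal N(\sqrt\rho\,\mu_c,(1-\rho)\mathrm{Id}_n)$, where $\mu_c\in\mathbb R^n$ lists the $n$ values of $z_c$. This is the mixture model of Fang et al., with equal cluster sizes and Gaussian centers. For $d\ge n$, the data are almost surely separable.

**Assumption 3.2.** For a fixed link $\psi$ and a unit vector $\theta\in\mathbb R^K$ with at most $s$ nonzero entries,

$$\mathbb P(y=1\mid z,\xi)=\psi(\langle\theta,z\rangle).$$

The variable $\zeta=y\langle\theta,z\rangle$ satisfies $\mathbb E\zeta>0$ and $\mathbb P(\zeta<0)>0$.

The last two conditions say that the labels are informative and noisy. They hold for the logistic link $\psi(u)=1/(1+e^{-u})$, and for signs flipped with a probability in $(0,1/2)$.

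For $x\in\mathbb R^d$, put

$$u_c(x)=\sum_{j\in B_c^*}x_j,\qquad \tilde x=\big(\sqrt\rho\,u(x),\sqrt{1-\rho}\,x\big).$$

Then $\langle a,x\rangle=\langle(z,\xi),\tilde x\rangle$ and $\|\tilde x\|_2\le\|x\|_1$. We identify $\theta$ with $(\theta,0)\in\mathbb R^{K+d}$, and define

$$\operatorname{err}(x)=1-\operatorname{Corr}\big(\langle a,x\rangle,\langle z,\theta\rangle\big)=\frac12\left\|\frac{\tilde x}{\|\tilde x\|_2}-\theta\right\|_2^2 .$$

For the logistic link, this is the excess misclassification probability up to constant factors. Indeed, if $\phi$ is the angle between $\tilde x$ and $\theta$, that excess equals $\pi^{-1}\int_0^\phi\mathbb E\tanh(\varrho\sin t/2)\,dt\asymp\phi^2$, where $\varrho$ is the length of a standard planar Gaussian.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\rho$ and $\psi$. The notation $\tilde O(\cdot)$ also hides an absolute power of $\log d$.

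## 4 MOTIVATION

This section is informal. A good interpolator must put large weight on the few relevant clusters. It must also spread the weight that fits the label noise over far more than $n$ directions, so that this weight averages out on a new sample. RCD spreads everything, including the signal. GCD concentrates everything on at most $n$ variables.

HybridCD can do both. A cluster that is strongly correlated with the residual wins the greedy comparison, whichever member represents it. Among irrelevant clusters, the winner depends on which members were sampled, and it changes from one draw to the next. This is an instance of chaos for the location of a Gaussian maximum (Chatterjee, 2014).

The best irrelevant candidate therefore has two roles. It absorbs the noise diffusely, and it sets a threshold of order $\sqrt{\log K/n}$ against which the relevant clusters compete. This is the threshold that a well-tuned Lasso would use.

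## 5 THE METHOD

Let $\mathcal I$ be a distribution over nonempty sets $I\subseteq[d]$, with $p_{\min}=\min_j\mathbb P(j\in I)>0$.

**Algorithm 1: Random-then-greedy coordinate descent**

Set $x^{(0)}=0$. For $t=0,1,2,\dots$:

1. Draw $I_t\sim\mathcal I$ independently.
2. Choose $j_t\in\arg\max_{j\in I_t}|\nabla_jf(x^{(t)})|$, breaking ties by index.
3. Set $x^{(t+1)}=x^{(t)}-\nu_t\nabla_{j_t}f(x^{(t)})\,e_{j_t}$.

HybridCD forms $I$ by drawing one uniform element from each of $k$ blocks, independently. RCD is the case $k=1$, and GCD is the case $k=d$. *Feature subsampling* takes a uniform subset of size $k$.

We consider two step sizes, each common to all coordinates.

- The *constant step* is $\nu_t=1/L$, with $L\ge L_{\max}$.
- The *normalized step* for horizon $T$ is $\nu_t=1/(2R^2\sqrt T\,\sigma_t)$, where $R=\max_{i,j}|A_{ij}|$ and $\sigma_t=\sum_i|\ell'(y_i(Ax^{(t)})_i)|$.

## 6 ANALYSIS

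All proofs are in §9.

### 6.1 CONVERGENCE

**Definition 6.1.** Let $\|g\|_{\mathcal I,\infty}=\big(\mathbb E_I\max_{j\in I}g_j^2\big)^{1/2}$, and let $\|\cdot\|_{\mathcal I,1}$ be its dual norm.

**Lemma 6.2.** We have

$$\|x\|_{\mathcal I,1}^2=\min\big\{\mathbb E_I\|v_I\|_1^2:\ \mathbb E_Iv_I=x,\ \operatorname{supp}v_I\subseteq I\text{ for all }I\big\}.$$

So $x$ has small norm when it is an average of models of small $\ell_1$ norm, one for each candidate set. The norm is $\sqrt d\,\|x\|_2$ for RCD and $\|x\|_1$ for GCD. Define

$$\operatorname{mar}(x)=\frac{\min_iy_i(Ax)_i}{\|x\|_{\mathcal I,1}},\qquad\gamma=\max_{x\ne0}\operatorname{mar}(x).$$

**Theorem 6.3 (Implicit bias).** Run Algorithm 1 on any separable data.

(a) With the constant step, $\operatorname{mar}(x^{(t)})\to\gamma$ almost surely.

(b) Let $\epsilon,\delta\in(0,1)$. With the normalized step, $\operatorname{mar}(x^{(T)})\ge(1-\epsilon)\gamma$ with probability at least $1-\delta$, provided that

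$$T\ge\frac{16R^4\big(n+\sqrt{d/p_{\min}}\big)^2}{\gamma^4\epsilon^2\delta}.$$

### 6.2 PARTITIONING STRATEGY

We need the candidates to reach many clusters while using only a small part of each.

**Definition 6.4.** For $q\ge1$, a distribution $\mathcal I$ is *$q$-spread* if it does not depend on the training sample and:

1. $\mathbb P(j\in I)\le q/b$ for every $j$;
2. $I$ meets each given cluster with probability at least $1/2$;
3. $I$ meets at least $K/2$ clusters with probability at least $1-1/K$.

**Lemma 6.5.** Let $k\ge K\ge200$. HybridCD with any fixed partition into $k$ equal blocks is $(k/K)$-spread. So is feature subsampling with $k$ candidates.

### 6.3 GENERALIZATION

For a $q$-spread distribution, put

$$\eta=q^2\left(\frac1b+K^{-\frac{1-\rho}{1+\rho}}\right).$$

Up to logarithms, $\eta$ bounds the probability that the same irrelevant cluster wins in two independent draws.

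**Theorem 6.6 (Main theorem).** There are a constant $C=C(\rho,\psi)$ and an absolute constant $C_0$ with the following property. Let Assumptions 3.1 and 3.2 hold, let $\mathcal I$ be $q$-spread, and suppose that

$$n\ge Cs\log K,\qquad n^2\eta\log^{C_0}d\le1/C.$$

Then, with probability $1-O(1/\log K)$, we have $\gamma^{-2}=\tilde O(n)$, and every $x$ with $\operatorname{mar}(x)\ge(1-n\eta)\gamma$ satisfies

$$\operatorname{err}(x)\lesssim\frac{s\log K}{n}+n^2\eta\log^{C_0}d .$$

**Corollary 6.7.** Under Assumptions 3.1 and 3.2, suppose that

$$n\ge Cs\log K,\qquad\min\Big\{b,\;K^{\frac{1-\rho}{1+\rho}}\Big\}\ge Cn^3\log^{C_0}d .$$

Run hybridCD with any fixed partition into $K$ equal blocks, or feature subsampling with $K$ candidates, using the constant step. With probability $1-O(1/\log K)$, the iterates eventually classify every training sample correctly, and

$$\limsup_{t\to\infty}\operatorname{err}(x^{(t)})\lesssim\frac{s\log K}{n}.$$

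With the normalized step and a suitable horizon $T=\tilde O(d^4)$, both conclusions hold for $x^{(T)}$.

A standard argument shows that this rate cannot be improved.

**Proposition 6.8.** Let $\psi$ be logistic, $s\ge2$, $K\ge n^2$ and $n\ge Cs\log K$. For every estimator $\hat x$, some $\theta$ in Assumption 3.2 gives $\operatorname{err}(\hat x)\gtrsim s\log K/n$ with probability at least $1/2$.

## 7 COMPARISON: HYBRIDCD VS. RCD & GCD

**Theorem 7.1.** Under Assumptions 3.1 and 3.2, let $n\ge Cs\log K$ and $\min\{K,b\}\ge Cn$, for a large enough $C=C(\rho,\psi)$. With probability $1-O(1/K)$:

(a) RCD with the constant step has $\liminf_t\operatorname{err}(x^{(t)})\ge1-4\sqrt{n/K}$.

(b) GCD with the constant step has $\liminf_t\operatorname{err}(x^{(t)})\gtrsim1/\log d$.

(c) Every maximizer of the margin in the group norm $\sum_c\sqrt b\,\|x_{B_c^*}\|_2$ has error $\gtrsim1/\log d$.

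These hypotheses follow from those of Corollary 6.7. For fixed $s$ and $d$ polynomial in $n$, hybridCD therefore improves on the error of GCD by a factor $\Omega(n/\log^2n)$. It also examines only a $1/b$ fraction of the partial derivatives in each iteration.

## 8 CONCLUSION

On highly overparameterized Gaussian clusters with noisy labels, random-then-greedy selection supplies its own regularization. Its interpolating limit attains the minimax rate for logistic labels, while the limits of RCD and GCD do not.

The result has restrictions. It uses Gaussian features and a nonvanishing noise level, and we do not claim that the power $n^3$ is necessary. For the constant step we prove only a limit statement, and our polynomial bound for the normalized step is crude. Weaker size conditions, sharper iteration bounds and tree-based learners remain open.

## 9 PROOFS

We use four standard facts (Boucheron et al., 2013; O'Donnell, 2014; Vershynin, 2018).

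- **Efron–Stein.** Let $X$ be a vector-valued function of independent inputs, and let $X^U$ be its value after resampling input $U$. Then $\mathbb E\|X-\mathbb EX\|_2^2\le\frac12\sum_U\mathbb E\|X-X^U\|_2^2$.
- **Hypercontractivity.** For standard Gaussians $G,G'$ with correlation $\rho$ and any Borel set $J$, we have $\mathbb P(G\in J,G'\in J)\le\mathbb P(G\in J)^{2/(1+\rho)}$.
- **VC inequality.** Over a class of VC dimension $v$, the frequencies in $m$ independent samples are uniformly within $O(\sqrt{(v+\log(1/\delta))/m})$ of the probabilities, with probability $1-\delta$.
- **Gaussian matrices.** Consider a standard Gaussian $m\times m'$ matrix with $m\le m'$. Each of the bounds $\sigma_{\max}\le\sqrt{m'}+\sqrt m+t$ and $\sigma_{\min}\ge\sqrt{m'}-\sqrt m-t$ fails with probability at most $e^{-t^2/2}$.

### Proof of Lemma 6.2

The square root of the right-hand side is a quotient norm, which is finite because $p_{\min}>0$. Its dual norm at $g$ is

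$$\sup\big\{\mathbb E_I\langle g,v_I\rangle:\ \mathbb E_I\|v_I\|_1^2\le1,\ \operatorname{supp}v_I\subseteq I\big\}.$$

By Hölder's inequality, Cauchy–Schwarz and their equality cases, this equals $\|g\|_{\mathcal I,\infty}$. ∎

### Proof of Theorem 6.3

Put $g_t=-\nabla f(x^{(t)})/\sigma_t$. Then $g_t=A^\top(y\circ\alpha)$ for a probability vector $\alpha$, so $\|g_t\|_\infty\le R$. Pairing $g_t$ with a margin maximizer shows that $N_t:=\|g_t\|_{\mathcal I,\infty}$ lies in $[\gamma,R]$.

The update is $x^{(t+1)}=x^{(t)}+h_tv_t$, where $h_t=\nu_t\sigma_t$ and $v_t=(g_t)_{j_t}e_{j_t}$. Let $m_t=\|v_t\|_1$, and let $\mathbb E_t$ condition on the past. Then $\mathbb E_tm_t^2=N_t^2$, and Lemma 6.2 gives $\|\mathbb E_tv_t\|_{\mathcal I,1}\le N_t$. Define

$$H_T=\sum_{t<T}h_tN_t,\qquad U_T=\sum_{t<T}h_t(m_t^2-N_t^2),\qquad W_T=\sum_{t<T}h_t(v_t-\mathbb E_tv_t).$$

The last two are martingales, with

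$$\mathbb EU_T^2\le R^4\,\mathbb E\sum_{t<T}h_t^2,\qquad \mathbb E\|W_T\|_2^2\le R^2\,\mathbb E\sum_{t<T}h_t^2 .$$

Let $D=\sqrt{d/p_{\min}}$. Since $\|g\|_{\mathcal I,\infty}\ge\sqrt{p_{\min}}\|g\|_\infty\ge\|g\|_2/D$, duality gives

$$\|x^{(T)}\|_{\mathcal I,1}\le H_T+D\|W_T\|_2. \tag{9.1}$$

Write $f_t=f(x^{(t)})$. We have $\ell''\le|\ell'|$ and $|\ell'(u+v)|\le e^{|v|}|\ell'(u)|$. Hence, whenever $h_tR^2\le1/2$, Taylor's theorem gives

$$f_t-f_{t+1}\ge\sigma_th_tm_t^2(1-h_tR^2).$$

Let $\Psi_t=\ell^{-1}(f_t)$, so that $\Psi_t\le\min_iy_i(Ax^{(t)})_i$ and $\Psi_0\ge-n$. The function $\ell^{-1}$ is convex, with derivative $-1/(1-e^{-f})$ at $f$. Also $\sigma_t\ge1-e^{-f_t}$, because $|\ell'|=1-e^{-\ell}$ and $1-e^{-u}$ is subadditive. Therefore, whenever $h_tR^2\le1/2$,

$$\Psi_{t+1}-\Psi_t\ge h_tm_t^2-R^4h_t^2\ge\gamma h_tN_t+(U_{t+1}-U_t)-R^4h_t^2. \tag{9.2}$$

(a) Coordinate-wise smoothness gives $f_t-\mathbb E_tf_{t+1}\ge\sigma_t^2\gamma^2/(2L)$, so $\mathbb E\sum_th_t^2<\infty$. Almost surely, both martingales converge and $\sigma_t\to0$. Then every $y_i(Ax^{(t)})_i$ tends to infinity, so $H_T\to\infty$ by (9.1).

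Inequality (9.2) applies for all large $t$. Thus $\Psi_T-\gamma H_T$ is bounded below and $\|x^{(T)}\|_{\mathcal I,1}-H_T$ is bounded above. This proves (a).

(b) Here $h_t=1/(2R^2\sqrt T)$. By Chebyshev's inequality, with probability at least $1-\delta$, both $|U_T|$ and $R\|W_T\|_2$ are at most $\delta^{-1/2}$. In that case

$$\Psi_T\ge\gamma H_T-n-1-\delta^{-1/2},\qquad\gamma\|x^{(T)}\|_{\mathcal I,1}\le\gamma H_T+D\delta^{-1/2}.$$

The two error terms sum to at most $2(n+D)\delta^{-1/2}$. This is at most $\epsilon\gamma H_T$, since $\gamma H_T\ge\gamma^2\sqrt T/(2R^2)$. ∎

### Proof of Lemma 6.5

Each variable is sampled with probability $k/d=(k/K)/b$. With blocks $B_i$, cluster $c$ is missed with probability

$$\prod_i\Big(1-\frac{|B_i\cap B_c^*|}{|B_i|}\Big)\le e^{-k/K}\le e^{-1}.$$

For independent balls thrown into bins, the indicators of nonempty bins are negatively associated and satisfy Hoeffding's inequality (Dubhashi and Ranjan, 1998). So fewer than $K/2$ clusters are met with probability at most $\exp(-2(1/2-1/e)^2K)\le1/K$.

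The same bounds hold for $k$ independent uniform draws, and a uniform $k$-subset can be coupled to contain those draws. ∎

### Proof of Theorem 6.6

We solve an averaged version of the dual margin problem, and then show that its solution nearly determines every classifier of nearly maximal margin.

Let $S=\operatorname{supp}\theta$. Call the clusters in $S$ *relevant* and the others *null*. Let $M$ have columns $\mu_c$ for $c\in S$. Write $A_j=m_j+W_j$, where $m_j=\sqrt\rho\,\mu_c$ if $j$ belongs to a relevant cluster $c$, and $m_j=0$ otherwise.

The matrix $W$ is independent of $(M,y)$. Its rows are i.i.d. centered Gaussian vectors, with entry variances $1$ or $1-\rho$. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for averages over $W$ and $I$ given $(M,y)$, and $\mathbb E_I$ and $\mathbb P_I$ for averages over $I$ only.

The hypotheses imply $K,b\ge Cn^2$, $q\le\sqrt K$ and $\eta\ge\max\{1/K,1/b\}\ge1/d$. No hidden constant or exponent below depends on $C$ or $C_0$, which are chosen last.

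**Step 1: The averaged dual problem.** For $r\ne0$, let the *winner* $w=w(I)$ maximize $|\langle A_j,r\rangle|$ over $j\in I$. It is almost surely unique. Hence the convex function

$$\Phi(r)=\tfrac12\,\bar{\mathbb E}\max_{j\in I}\langle A_j,r\rangle^2$$

is differentiable at $r$. It is homogeneous of degree two, and $\Phi(r)\ge(1-\rho)\|r\|_2^2/2$.

Put $G_j=\langle W_j,r\rangle/\|r\|_2$. The components of the $W_j$ orthogonal to $r$ are centered and independent of $(G,I)$. Therefore

$$\nabla\Phi(r)=\bar{\mathbb E}\big[\langle A_w,r\rangle A_w\big]=M\vartheta(r)+\kappa(r)\,r,$$

where

$$\vartheta_c(r)=\sqrt\rho\,\bar{\mathbb E}\big[\langle A_w,r\rangle\mathbf 1\{w\in B_c^*\}\big],\qquad\kappa(r)\|r\|_2=\bar{\mathbb E}\big[\langle A_w,r\rangle G_w\big].$$

We have $\kappa(r)\ge0$. Indeed, $\kappa(r)\|r\|_2^2$ is the derivative at $t=1$ of the even convex function $t\mapsto\frac12\bar{\mathbb E}\max_{j\in I}\langle m_j+tW_j,r\rangle^2$.

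Let $\alpha^\circ$ maximize $\sum_i\alpha_i-\Phi(y\circ\alpha)$ over $\alpha\ge0$. It is nonzero and depends only on $(M,y)$. Put

$$r^\circ=y\circ\alpha^\circ,\qquad\theta^\circ=\vartheta(r^\circ),\qquad\kappa=\kappa(r^\circ),\qquad N^2=2\Phi(r^\circ).$$

The optimality conditions are

$$y\circ\nabla\Phi(r^\circ)=y\circ M\theta^\circ+\kappa\alpha^\circ\ge\mathbf 1,\quad\text{with equality where }\alpha_i^\circ>0. \tag{9.3}$$

They imply that $h:=(\mathbf 1-y\circ M\theta^\circ)_+$ equals $\kappa\alpha^\circ$. By homogeneity, they also give $N^2=\sum_i\alpha^\circ_i\le\sqrt n\|r^\circ\|_2$. In particular,

$$\|r^\circ\|_2\le\sqrt n/(1-\rho). \tag{9.4}$$

Let $\lambda^2=\bar{\mathbb E}\max_{j\in I}G_j^2$. Jensen's inequality gives $e^{\lambda^2/4}\le\sqrt2\,\mathbb E|I|\le\sqrt2\,qK$, so $\lambda^2\lesssim\log K$.

Cauchy–Schwarz gives $\kappa\|r^\circ\|_2\le N\lambda$. Property 2 of Definition 6.4 gives $N^2\ge\frac\rho2\|M^\top r^\circ\|_\infty^2$. Multiplying these bounds,

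$$\|M^\top(y\circ h)\|_\infty=\kappa\|M^\top r^\circ\|_\infty\le\sqrt{\frac2\rho}\;\frac{\lambda N^2}{\|r^\circ\|_2}\lesssim\sqrt{n\log K}. \tag{9.5}$$

**Step 2: The averaged solution estimates $\theta$.** Let $\chi_i\in\mathbb R^S$ be $y_i$ times row $i$ of $M$, so that $\zeta_i=\langle\chi_i,\theta\rangle$. Consider the squared hinge loss

$$Q(v)=\frac1{2n}\sum_i(1-\langle\chi_i,v\rangle)_+^2 .$$

Inequality (9.5) gives $\|\nabla Q(\theta^\circ)\|_2\lesssim\sqrt{s\log K/n}$.

The continuous function $\beta\mapsto\mathbb E[\zeta(1-\beta\zeta)_+]$ is positive at $0$ and tends to $-\infty$ as $\beta\to\infty$. Fix a root $\beta>0$, which depends only on $\psi$.

The part of $\chi_i$ orthogonal to $\theta$ is standard Gaussian and independent of $\zeta_i$. Hence $\nabla Q(\beta\theta)$ has mean zero and second moment $O(s/n)$. By Markov's inequality, its norm is $O(\sqrt{s\log K/n})$ with probability $1-1/\log K$.

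Let $p_0=\mathbb P(\zeta<0)$. For every unit vector $v$, the variable $|\langle\chi_i,v\rangle|$ is the absolute value of a standard Gaussian. So for some constant $D_0$, the event

$$\zeta_i<0,\qquad1/D_0\le|\langle\chi_i,v\rangle|\le D_0$$

has probability at least $p_0/2$. These events form a class of VC dimension $O(s)$. With probability $1-1/K$, every unit $v$ therefore has at least $p_0n/4$ such indices.

For these indices and $0\le t\le t_0:=1/(2D_0)$, we have $1-\langle\chi_i,\beta\theta+tv\rangle\ge1/2$. The convex function $t\mapsto Q(\beta\theta+tv)$ is thus strongly convex on $[0,t_0]$, with modulus $p_0/(4D_0^2)$. Writing $\theta^\circ=\beta\theta+tv$ with $t\ge0$, we get

$$\frac{p_0}{4D_0^2}\min\{t,t_0\}\le\|\nabla Q(\theta^\circ)\|_2+\|\nabla Q(\beta\theta)\|_2 .$$

For large $C$ this forces $t<t_0$, and then $\|h\|_2^2\ge p_0n/16$. Combining with (9.5),

$$\|\theta^\circ-\beta\theta\|_2\lesssim\sqrt{\frac{s\log K}n},\qquad\frac{\|M^\top r^\circ\|_\infty}{\|r^\circ\|_2}=\frac{\|M^\top(y\circ h)\|_\infty}{\|h\|_2}\lesssim\sqrt{\log K}. \tag{9.6}$$

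From now on, fix $(M,y)$ satisfying (9.6) and $\max_{c\in S}\|\mu_c\|_2\le2\sqrt n$. This has probability $1-O(1/\log K)$. Put

$$\gamma_0=1/\|r^\circ\|_2,\qquad r=\gamma_0r^\circ,\qquad g=A^\top r,$$

and let $w$ be the winner for this unit vector $r$. Since $r$ is independent of $W$, each $g_j$ is Gaussian, with mean $O(\sqrt{\log K})$ and variance at most $1$.

**Step 3: The winner is diffuse.** A *unit* is either a whole null cluster or a single column of a relevant cluster. Different units are independent. Let $\pi_U=\mathbb P_I(w\in U)$. We claim that

$$\bar{\mathbb E}\sum_U\pi_U^2=\tilde O(\eta). \tag{9.7}$$

Single columns have $\pi_U\le q/b$, so together they contribute at most $q/b$.

For null clusters, choose $t$ so that a standard Gaussian exceeds $t$ in absolute value with probability $p=4\log K/K$. Put

$$\pi_c'=\sum_{j\in B_c^*}\mathbb P(j\in I)\,\mathbf 1\{|g_j|\ge t\}.$$

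Then $\pi_c\le\pi_c'+\mathbb P_I(w\in B_c^*,\,|g_w|<t)$, and so

$$\sum_{c\notin S}\pi_c^2\le2\sum_{c\notin S}\pi_c'^2+2\,\mathbb P_I(|g_w|<t).$$

Property 3 of Definition 6.4 gives $\bar{\mathbb P}(|g_w|<t)\le1/K+(1-p)^{K/2-s}\le2/K$. Distinct entries of $g$ in a null cluster are standard Gaussians with correlation $\rho$. Hypercontractivity therefore gives

$$\bar{\mathbb E}\pi_c'^2\le q^2\big(p/b+p^{2/(1+\rho)}\big).$$

Summing over $c$ proves (9.7).

It follows that averages over the winner concentrate. Let $X=\mathbb E_I\varphi_w(A_w)$ for vector-valued maps $\varphi_j$. Suppose that $H=\max_j\|\varphi_j(A_j)\|_2$ satisfies $\bar{\mathbb E}H^4\le H_0^4$ and $\bar{\mathbb P}(H>H_0)\le d^{-4}$.

Resampling a unit $U$ changes the term of a set $I$ only if the old or the new winner lies in $U$. Thus

$$\|X-X^U\|_2\le(H+H^U)(\pi_U+\pi_U^U).$$

Apply Efron–Stein, and use Cauchy–Schwarz on the event $\max\{H,H^U\}>H_0$. As there are at most $d$ units,

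$$\bar{\mathbb E}\|X-\bar{\mathbb E}X\|_2^2\lesssim H_0^2\Big(\bar{\mathbb E}\sum_U\pi_U^2+\frac1d\Big)=\tilde O(H_0^2\eta). \tag{9.8}$$

Define

$$V=\mathbb E_I[g_wA_w],\qquad\Sigma=\mathbb E_I[A_wA_w^\top],\qquad x^\circ=\mathbb E_I[g_we_w].$$

Note that $V=\Sigma r$. Write $\bar V=\bar{\mathbb E}V=\nabla\Phi(r)$ and $\bar\Sigma=\bar{\mathbb E}\Sigma$. By Gaussian tail bounds, (9.8) applies to $V$, $\Sigma$ and $\tilde x^\circ$, with $H_0=\tilde O(\sqrt n)$, $\tilde O(n)$ and $\tilde O(1)$ respectively.

We next find the mean of $\tilde x^\circ$.

- Its cluster coordinates in $S$ equal $\gamma_0\theta^\circ$, by the definition of $\vartheta$.
- All coordinates belonging to a null cluster have mean zero. Negating that cluster preserves the law of the data and the winner, and negates these coordinates.
- The remaining coordinates belong to single relevant columns, for which $|x_j^\circ|\le\|g\|_\infty\pi_j$. Their means have squared norm $\tilde O(q/b)$.

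Markov's inequality now gives, with probability $1-O(1/\log d)$,

$$\|V-\bar V\|_2^2=\tilde O(n\eta),\qquad\|\Sigma-\bar\Sigma\|_F^2=\tilde O(n^2\eta),\qquad\|\tilde x^\circ-\gamma_0\theta^\circ\|_2^2=\tilde O(\eta), \tag{9.9}$$

together with $\|g\|_\infty=\tilde O(1)$.

**Step 4: Anti-concentration of the winner.** For each $j$, let $J_j$ be an interval of length $\tau$, which may depend on $I$ and on the columns other than $j$. We claim that

$$\bar{\mathbb P}(g_w\in J_w)\lesssim\tau\sqrt{\log d}+d^{-3}. \tag{9.10}$$

Condition on a set $I$ containing $j$, on all centers, and on all columns other than $j$. Then $g_j$ has a Gaussian density $\omega$ of variance $1-\rho$, and $j$ wins exactly when $|g_j|$ exceeds a fixed number.

Put $\Lambda=\sqrt{8\log d}$, and let $t$ be a winning value within $\Lambda$ of the mean of $g_j$. Consider the interval of length $1/\Lambda$ that starts at $t$ and points away from zero. All its values are winning, and the density on it is $\gtrsim\omega(t)$. Hence, conditionally, $\omega(t)\lesssim\Lambda\,\mathbb P(w=j)$.

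Values farther than $\Lambda$ from the mean have probability at most $2d^{-4}$. Integrating over $J_j$, removing the conditioning and summing over $j$ proves (9.10).

We use this twice. First, write a unit vector as $v=tr+v_\perp$ with $v_\perp\perp r$. Conditioning on $(I,g)$ gives

$$v^\top\bar\Sigma v\ge(1-\rho)\|v_\perp\|_2^2+\bar{\mathbb E}\big(tg_w+\langle m_w,v_\perp\rangle\big)^2 .$$

If $|t|\le1/2$, the first term is $\gtrsim1$. Otherwise apply (9.10) to intervals centered at $-\langle m_j,v_\perp\rangle/t$, whose length is a small multiple of $1/\sqrt{\log d}$. This shows that the second term is $\gtrsim1/\log d$. By (9.9) and the hypothesis on $n^2\eta$,

$$\lambda_{\min}(\Sigma)\gtrsim1/\log d. \tag{9.11}$$

Second, let $\Delta_I=|g_w|-\max_{j\in I\setminus\{w\}}|g_j|$, where an empty maximum is zero, and set $\tau=\sqrt{n\eta}$. The event $\Delta_I\le\tau$ places $g_w$ in one of two intervals of length $\tau$. By (9.10) and Markov's inequality, with probability $1-O(1/\log d)$,

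$$\mathbb P_I(\Delta_I\le\tau)=\tilde O(\tau). \tag{9.12}$$

**Step 5: Every near-maximizer is close to $x^\circ$.** The rest of the proof is deterministic. Define

$$x'=\mathbb E_I\big[\langle A_w,\Sigma^{-1}\bar V\rangle e_w\big],\qquad P=\bar V^\top\Sigma^{-1}\bar V .$$

Then $Ax'=\bar V$, and $\|x'\|_{\mathcal I,1}^2\le P$ by Lemma 6.2. Condition (9.3) gives $y\circ\bar V\ge\gamma_0\mathbf 1$ and $\langle r,\bar V\rangle=\gamma_0\|r\|_1$. In particular, $\gamma\ge\gamma_0/\sqrt P$.

Since $V=\Sigma r$, (9.9) and (9.11) give

$$P+r^\top\Sigma r-2\langle r,\bar V\rangle=(V-\bar V)^\top\Sigma^{-1}(V-\bar V)=\tilde O(n\eta). \tag{9.13}$$

Also $V^\top\Sigma^{-1}V=r^\top\Sigma r=\mathbb E_Ig_w^2=\tilde O(1)$. The triangle inequality then gives $P=\tilde O(1)$. With (9.4), this proves $\gamma^{-2}=\tilde O(n)$.

Now let $\operatorname{mar}(x)\ge(1-n\eta)\gamma$, and rescale $x$ so that $\min_iy_i(Ax)_i=\gamma_0$. Then $\|x\|_{\mathcal I,1}\le\sqrt P/(1-n\eta)$. Since $y\circ r\ge0$, we also have $\langle g,x\rangle=\langle r,Ax\rangle\ge\langle r,\bar V\rangle$. By (9.13),

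$$\Gamma:=\tfrac12\|x\|_{\mathcal I,1}^2+\tfrac12\mathbb E_Ig_w^2-\langle g,x\rangle=\tilde O(n\eta).$$

Take an optimal representation $x=\mathbb E_Iv_I$ from Lemma 6.2, and put

$$D_I=\big|\,\|v_I\|_1-|g_w|\,\big|,\qquad O_I=\|v_I\|_1-\big(\operatorname{sign}(g_w)(v_I)_w\big)_+ .$$

Thus $O_I$ is the mass of $v_I$ that lies off the winner or has the wrong sign. Completing the square,

$$\Gamma=\mathbb E_I\Big[\tfrac12D_I^2+|g_w|\,\|v_I\|_1-\langle g,v_I\rangle\Big]\ge\mathbb E_I\Big[\tfrac12D_I^2+\Delta_IO_I\Big].$$

So $\mathbb E_ID_I\le\sqrt{2\Gamma}$. To bound $\mathbb E_IO_I$, split according to whether $\Delta_I>\tau$, and use $O_I\le|g_w|+D_I$ when it is not. By (9.12),

$$\mathbb E_IO_I\le\frac\Gamma\tau+\|g\|_\infty\,\mathbb P_I(\Delta_I\le\tau)+\mathbb E_ID_I=\tilde O(\sqrt{n\eta}).$$

Since $\|v_I-g_we_w\|_1\le D_I+2O_I$, it follows that

$$\|\tilde x-\tilde x^\circ\|_2\le\|x-x^\circ\|_1=\tilde O(\sqrt{n\eta}).$$

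Combining this with (9.4), (9.6) and (9.9),

$$\big\|\tilde x/\gamma_0-\beta\theta\big\|_2\le O\Big(\sqrt{\tfrac{s\log K}n}\Big)+\tilde O(n\sqrt\eta).$$

Finally, $\operatorname{err}(x)\le2\beta^{-2}\|\tilde x/\gamma_0-\beta\theta\|_2^2$, which proves the theorem. ∎

### Proof of Corollary 6.7

Lemma 6.5 allows $q=1$, so $n^2\eta\log^{C_0}d\le2/(Cn)$. For the constant step, combine Theorems 6.6 and 6.3(a).

For the normalized step, $R=\tilde O(1)$ with probability $1-1/d$. Apply Theorem 6.3(b) with $p_{\min}\ge1/d$, $\gamma^{-2}=\tilde O(n)$, $\epsilon=n\eta\ge n/d$ and $\delta=1/\log K$. The required horizon is $\tilde O(d^4)$. ∎

### Proof of Proposition 6.8

Here $K\ge s^2$. The sparse Varshamov–Gilbert bound therefore gives $e^{\Omega(s\log K)}$ unit vectors $v\in\mathbb R^{K-1}$ that are $(s-1)$-sparse and at pairwise distance at least $1/2$.

The signals $\theta=(\sqrt{1-\epsilon^2},\epsilon v)$ have pairwise distances in $[\epsilon/2,2\epsilon]$. Even when $z$ is observed, the Kullback–Leibler divergence between two of the resulting samples is at most $n\|\theta-\theta'\|_2^2/8\le n\epsilon^2/2$.

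Take $\epsilon^2$ to be a small multiple of $s\log K/n$. By Fano's inequality, for some such $\theta$, any estimate is at distance at least $\epsilon/4$ from $\theta$ with probability at least $1/2$. Apply this to the estimate $\tilde x/\|\tilde x\|_2$ with $x=\hat x$. ∎

### Proof of Theorem 7.1

By Theorem 6.3(a), the limiting directions of RCD and GCD maximize the $\ell_2$ and $\ell_1$ margins. So in all three parts it suffices to consider a solution of

$$\min\sum_B\|x_B\|_2\quad\text{subject to}\quad y\circ Ax\ge\mathbf 1 .$$

The blocks $B$ are $[d]$ in (a), the singletons in (b), and the clusters in (c).

The optimality conditions give a vector $r$ with $\|A_B^\top r\|_2\le1$ for all $B$, and $A_B^\top r=x_B/\|x_B\|_2$ whenever $x_B\ne0$.

Almost surely, at most $n$ blocks are nonzero. Indeed, for $n+1$ given blocks, the pairs $(A,r)$ with $\|A_B^\top r\|_2=1$ on all of them form a manifold of dimension $nd-1$. Its projection onto $A$ is a null set, and $A$ has a density.

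Each event used below fails with probability $O(1/K)$.

(a) Here $x$ is proportional to $A^\top r$. So $u(x)$ is proportional to $\bar A^\top r$, where $\bar A\in\mathbb R^{n\times K}$ is the matrix of cluster sums, scaled to have standard Gaussian entries. The correlation $1-\operatorname{err}(x)$ is at most

$$\frac{|\langle\theta,u(x)\rangle|}{\|u(x)\|_2}\le\frac{\|\bar A\theta\|_2}{\sigma_{\min}(\bar A)}\le\frac{2\sqrt n}{\sqrt K/2}.$$

For (b) and (c), write $\tilde x=\hat\beta\theta+v$ with $v\perp\theta$. We may assume $\hat\beta>0$, since otherwise $\operatorname{err}(x)\ge1$. Let $Z$ be the standard Gaussian matrix whose rows are the samples of $(z,\xi)$.

Separation gives $\hat\beta\zeta_i+y_i(Zv)_i>0$ for all $i$. A constant fraction of the $\zeta_i$ lie below a negative constant, so $\|Zv\|_2\gtrsim\hat\beta\sqrt n$. It now suffices to prove

$$\|Zv\|_2\lesssim\sqrt{n\log d}\,\|v\|_2+\sqrt s\,\hat\beta . \tag{9.14}$$

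For large $C$ the last term can be absorbed, and we obtain $\|v\|_2^2\gtrsim\hat\beta^2/\log d$. Hence

$$\operatorname{err}(x)\ge\frac{\|v\|_2^2}{2(\|v\|_2^2+\hat\beta^2)}\gtrsim\frac1{\log d}.$$

(b) Since $x$ is $n$-sparse, $v$ lies in one of at most $d^n$ fixed subspaces of dimension at most $n$. The Gaussian matrix bound and a union bound give $\|Zv\|_2\le4\sqrt{n\log d}\,\|v\|_2$.

(c) Put $\hat\theta=\sqrt\rho\,u(x)$, which is $n$-sparse. Let $\Xi_c\in\mathbb R^{n\times b}$ hold the samples of $\xi$ in cluster $c$. Then

$$Zv=\sum_c(\hat\theta-\hat\beta\theta)_c\,\mu_c+\sqrt{1-\rho}\sum_c\Xi_c\,x_{B_c^*}.$$

As in (b), the first sum has norm at most $4\sqrt{n\log d}\,\|v\|_2$.

For the second sum, all $\Xi_c$ have operator norm at most $3\sqrt b$. The $K\ge Cn$ cluster means of $A$ are i.i.d. centered Gaussian vectors with covariance at least $\rho\,\mathrm{Id}_n$. By the VC inequality, for every $r$, one of them has inner product at least $5\|r\|_2$ with $r$. The constraint $\|A_{B_c^*}^\top r\|_2\le1$ for that cluster gives $5\sqrt b\,\|r\|_2\le1$.

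For a nonzero cluster, the unit vector $A_{B_c^*}^\top r=x_{B_c^*}/\|x_{B_c^*}\|_2$ has a component orthogonal to $\mathbf 1$ of norm at most $3\sqrt b\,\|r\|_2\le3/5$. Hence $|u_c(x)|\ge\frac45\sqrt b\,\|x_{B_c^*}\|_2$. The second sum therefore has norm

$$\lesssim\|\hat\theta\|_1\le\sqrt s\,\hat\beta+\sqrt{n+s}\,\|v\|_2 .$$

This proves (9.14). ∎
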